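# Limits of Information Fusion by Least Violation of Physical Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sensors that are compared, without ground truth, by how much their readings violate a physical law $L=0$. Rao, Reister and Barhen tie violation to accuracy through a monotonicity condition on $L$, and they allow $L$ to be non-smooth. We determine what can be achieved when $L$ is chosen freely among all functions with the given zero set. Our measure is the worst excess error of the less violating of two sensors for one parameter, when the other parameters are exact and all values lie within a small distance $r$ of an operating point.

For two parameters, the optimal excess error is $\Theta(r)$ at a corner of the law with finite nonzero slopes. It is zero where the law is regular, that is, smooth and dependent on each parameter to first order. For regular laws with three parameters, we give a complete classification on a dense open set of operating points. The optimal excess error is zero for two explicit families, and otherwise it is $\Theta(r^3)$, $\Theta(r^5)$ or $\Theta(r^7)$. In these last three cases every monotone $L$ has constant magnitude at all nearby points that violate the law. The van der Waals and kinetic energy laws are examples.

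**Keywords and Phrases:** Physical laws, information fusion, lower bounds, monotonicity, web geometry.

## 1 Introduction

We consider a system whose parameters obey a known law and are read by imperfect sensors. When true values are unavailable, Rao, Reister and Barhen [9, 10, 11] propose to write the law as $L=0$ and to select the fuser with the least violation. In [10] they pass from Lipschitz functions $L$ to functions of bounded variation, and compare the computed fuser with the best choice of one sensor per parameter.

These guarantees concern violation, whereas the purpose of fusion is accuracy. The link between the two in [10] is a monotonicity assumption: a larger error in one parameter does not produce a smaller violation. That paper also points out that a law can be expressed by many different functions $L$. One may therefore hope to obtain guarantees on accuracy by choosing $L$ well, particularly once non-smooth choices are allowed.

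We show how far this can go in the simplest comparison, where two sensors compete for one parameter and the other parameters are exact. Let $R^*(r)$ be the worst excess error of the less violating sensor within distance $r$ of an operating point, minimized over all $L$. No continuity, bounded variation or measurability is required of $L$. Our results, for small $r$, are as follows.

1. For a two-parameter law with a corner whose slopes are finite and nonzero, $R^*(r)=\Theta(r)$. This is the order obtained by ignoring the law.
2. For a regular two-parameter law, $R^*(r)=0$.
3. For a regular three-parameter law, on a dense open set of operating points, either the law belongs to one of two explicit families and $R^*(r)=0$, or $R^*(r)=\Theta(r^\nu)$ with $\nu\in\{3,5,7\}$. All three exponents occur, and each rate is attained by a smooth $L$. In the second case the monotonicity assumption forces $|L|$ to be constant off the law near the operating point.

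The lower bounds hold for every sample size.

Several earlier ideas enter the proofs. A function $L$ that ranks errors correctly gives an ordinal potential for a game in which each coordinate seeks to satisfy the law. Improvement cycles as obstructions to potentials are due to Monderer and Shapley [7], and Ewerhart [2] derives necessary conditions on the cross-derivatives of smooth games. At a regular point those derivatives see only the tangent plane of the law, so they do not detect our obstructions.

There is also an analogy with billiards. Caustics exist near a smooth strictly convex planar arc (Melrose [6], Glutsyuk [3]), are destroyed near a jump in curvature (Hubacher [4]), and in higher dimensions force a quadric (Berger [1]). Our second result is a version of the Melrose–Glutsyuk phenomenon, for which we give a short direct proof. Our successive corrections of $L$ follow the idea of Marvizi and Melrose [5]. From web geometry we use the Blaschke curvature and the Graf–Sauer theorem (see [8]). To our knowledge, the classification and the sharp lower bounds are new.

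Section 2 formulates the problem. Sections 3 and 4 treat two and three parameters, and Section 5 applies the results to familiar laws.

## 2 Physical Laws and Their Representations

A *law* is the set $Z\subset\mathbb R^n$ of parameter vectors that the system can take. Fix an operating point $p\in Z$. Let $B_r$ be the ball of radius $r$ about $p$, and let $e_1,\dots,e_n$ be the coordinate vectors. A *representation* is any real function $L$ on a neighborhood of $p$ whose zero set there is $Z$.

Following [10], $L$ is *monotone* if, within some ball about $p$,

$$|y|\le|y'|\quad\Longrightarrow\quad |L(q+ye_i)|\le|L(q+y'e_i)| \tag{2.1}$$

for all $q\in Z$ and all $i$. It is *faithful* if, in addition, the second inequality is strict whenever the first is. It is *blind* if $|L|$ is constant on $B_r\setminus Z$ for some $r>0$. The indicator of the complement of $Z$ is always monotone and blind.

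The *regret* of $L$ is

$$R(L,r)=\sup\big\{|y'|-|y| : |L(q+y'e_i)|\le|L(q+ye_i)|\big\}, \tag{2.2}$$

where $i$ is arbitrary, $q\in Z$, and $q$, $q+ye_i$, $q+y'e_i$ lie in $B_r$. Let $R^*(r)$ be the infimum of $R(L,r)$ over representations on $B_r$. A faithful representation has zero regret for small $r$.

Constants in asymptotic notation may depend on $Z$ and $p$. We freely translate, reflect and rescale coordinates, since this changes radii and errors only by constant factors.

**Example 1:** Take $q,i,y,y'$ as in (2.2). Let $q$ be the true parameter vector. Let parameter $i$ have two sensors with constant biases $y$ and $y'$, and let every other parameter have one exact sensor. Use the smallest fuser classes with the isolation property of [10], namely those that only select a sensor. For every sample size, the sensor with bias $y'$ minimizes both the empirical and the expected violation $|L|$. Its error exceeds that of the other sensor by $|y'|-|y|$. Thus an accuracy guarantee for all least-violation fusers with the isolation property must allow an excess error of $R^*(r)$. $\square$

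A *move* goes from $q+ye_i$ to $q+y'e_i$, where $q\in Z$ and the *gain* $|y'|-|y|$ is positive. It lies in $B_r$ if these three points do. A *chain* is a finite succession of moves. We use two observations.

* If $L$ is monotone, then $|L|$ is nondecreasing along chains near $p$.
* If $B_r$ contains a closed chain whose gains are all at least $\epsilon$, then $R(L,r)\ge\epsilon$ for every function $L$. Indeed, $|L|$ cannot increase strictly at every move.

The law is *regular* at $p$ if it has a $C^\infty$ representation $F$ with $D_iF(p)\ne0$ for every $i$, where $D_i=\partial/\partial x_i$. We call such an $F$ a *defining function*. For each $i$, a point near $p$ is then uniquely of the form $q+ye_i$ with $q\in Z$ near $p$.

We shall need some formulas for *separable* laws $\sum_i\varphi_i(x_i)=0$, where the $\varphi_i$ are smooth and, after reflections, $\varphi_i'>0$. Put $u_i=\varphi_i(x_i)$, define $\psi_i(u_i)=du_i/dx_i$, and set

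$$t=\sum_i u_i,\qquad \Psi=\prod_i\psi_i,\qquad a_i=\frac{\psi_i'}{\psi_i},\qquad b_i=a_i''+3a_ia_i'+a_i^3 .$$

In calculations involving one coordinate we drop the index, and write $\partial$ or a prime for $\partial/\partial u_i$. Then

$$D(\psi^jX)=\psi^{j+1}(\partial+ja)X. \tag{2.3}$$

With $Q=-\psi^2(2a'+a^2)/4$, this gives, for any smooth $s$,

$$D^2\big(s(t)\Psi^{-1/2}\big)=\big(\psi^2s''(t)+Qs(t)\big)\Psi^{-1/2},\qquad DQ=-\tfrac12\psi^3b. \tag{2.4}$$

In particular the defining function $G=t\Psi^{-1/2}$ satisfies $D^2G=QG$. Differentiating this equation at $q\in Z$, where $DG=\gamma:=\psi\Psi^{-1/2}$, we obtain

$$G(q+ye_i)=\gamma\Big[y+\frac Q6y^3+\frac{DQ}{12}y^4+\frac{3D^2Q+Q^2}{120}y^5+\frac{4D^3Q+6Q\,DQ}{720}y^6+O(y^7)\Big]. \tag{2.5}$$

## 3 Laws with Two Parameters

We begin with a law whose slope changes abruptly, as it may at a change of regime.

**Theorem 1.** *Let $Z$ be the graph of a continuous, strictly monotone function $g$. Suppose that at $p$ the one-sided derivatives of $g$ are finite, nonzero and different. Then $R^*(r)=\Theta(r)$. Moreover, for every monotone $L$, the value $|L(p+ye_i)|$ is the same for $i=1,2$ and all small $y\ne0$.*

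**Proof:** The bound $R^*(r)\le2r$ is immediate. Normalize so that $p=0$, the left slope is $1$ and the right slope is $\lambda>1$. First suppose that $g$ is linear on each side of $0$. Choose an integer $N$ such that $\zeta=1+2/N$ satisfies $1<\zeta^3<\lambda$.

Starting from $v_0=0$, define $v_1,\dots,v_{2N+1}$ by the successive increments

$$N^2,\ N^2+1,\ \dots,\ N^2+N,\ -(N^2+N+1),\ \dots,\ -(N^2+2N).$$

These sum to zero and increase strictly in magnitude. Hence

$$(v_0,v_1),\ (v_2,v_1),\ (v_2,v_3),\ \dots,\ (v_{2N},v_{2N+1})$$

is a chain for the law $x_2=x_1$. It goes from $(0,N^2)$ to $(\zeta N^2,0)$ in the closed positive quadrant.

For the graph of $g$ we now have the closed chain

$$(0,1)\leadsto(\zeta/\lambda,0)\to(-\zeta^2/\lambda,0)\leadsto(0,-\zeta^3/\lambda)\to(0,1).$$

Its first part is the preceding chain with the coordinates divided by $\lambda N^2$ and $N^2$. Its third part is the preceding chain with the coordinates exchanged and multiplied by $-\zeta^2/(\lambda N^2)$. The other two parts are single moves.

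For general $g$, multiply the points of this chain by a small $r>0$. The errors $x_1-g^{-1}(x_2)$ and $x_2-g(x_1)$ are $r$ times their former values, up to $o(r)$. We obtain a closed chain in $B_{Cr}$ with gains at least $cr$, for constants $c,C>0$. This proves the lower bound.

If $L$ is monotone, then $|L|$ is constant on this chain. By (2.1), $|L(0,y)|$ is therefore constant for $\zeta^3r/\lambda\le|y|\le r$, and it equals $|L(\pm\zeta r/\lambda,0)|$. This holds for all small $r$, which gives the last assertion. $\square$

**Theorem 2.** *A two-parameter law has a faithful $C^1$ representation near every regular point.*

**Proof:** Such a law is separable. Take $p=0$, and use the coordinates $\xi=x_1-x_2$ and $\tau=G(x)$. By (2.5), the reflections $\sigma_i(q+ye_i)=q-ye_i$ have the form

$$\sigma_i(\xi,\tau)=(\xi+\tau\beta_i,\ -\tau+\tau^4\omega_i),$$

where $\beta_i,\omega_i$ are smooth and $\beta_1<0<\beta_2$.

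Fix a small $d>0$. Given a point with $|\xi|<d$ and small $\tau\ne0$, apply $\sigma_1$ and $\sigma_2$ alternately. Start with $\sigma_1$ for positive indices and with $\sigma_2$ for negative indices. This gives points $(\xi_j,\tau_j)$, which we continue in both directions until $|\xi_j|>3d$.

As long as $|\tau|/2\le|\tau_j|\le2|\tau|$, the signs of $\tau_j$ alternate, so $\xi_j$ moves monotonically in steps of size $\Theta(|\tau|)$. There are thus $O(1/|\tau|)$ steps, and

$$\delta_j:=(-1)^j\tau_j-\tau=O(|\tau|^3).$$

In particular the assumed bounds on $|\tau_j|$ persist.

In the norm $|\tau||d\xi|+|d\tau|$, with the weight $|\tau|$ held fixed, the derivative of each step has norm $1+O(|\tau|)$. Hence the gradients with respect to the starting point satisfy $\nabla\xi_j=O(1/|\tau|)$ and $\nabla\tau_j=O(1)$. Each $\delta_j$ is a sum of $O(1/|\tau|)$ terms $\pm\tau_l^4\omega_i(\xi_l,\tau_l)$, so $\nabla\delta_j=O(\tau^2)$.

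Choose a smooth $\chi\ge0$ that equals $1$ on $[-d,d]$ and is supported in $(-2d,2d)$. Set $L=0$ on $Z$, and elsewhere set

$$L=\sum_j\pi_j(-1)^j\tau_j=G+\sum_j\pi_j\delta_j,\qquad \pi_j=\frac{\chi(\xi_j)}{\sum_l\chi(\xi_l)}.$$

The denominator is $\Theta(1/|\tau|)$, so $\sum_j|\nabla\pi_j|=O(1/|\tau|)$. Therefore $L-G=O(|\tau|^3)$ and $\nabla(L-G)=O(\tau^2)$. Thus $L$ is $C^1$ and strictly increasing in each coordinate near $0$.

The points $x$ and $\sigma_ix$ have the same orbit, with opposite parities, so $L\circ\sigma_i=-L$. Hence $L$ is faithful. $\square$

## 4 Laws with Three Parameters

Two families of regular laws in $\mathbb R^3$ have faithful representations.

* **Type I.** Some defining function satisfies $D_i^2F=\kappa_iF$ for $i=1,2,3$, with constants $\kappa_i$.
* **Type II.** After a permutation of the coordinates, the law is $x_3=g(P(x_1,x_2))$, where $g$ is smooth and $P$ is affine in each variable separately.

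For Type I, the function $y\mapsto F(q+ye_i)$ solves $f''=\kappa_if$ with $f(0)=0$. It is therefore odd, and $F$ is faithful. For Type II, let $L_2$ be a faithful $C^1$ representation of the graph of $g$. Then $L_2(P(x_1,x_2),x_3)$ is faithful, because $P$ is affine and nonconstant on coordinate lines near $p$.

For a regular law written as $x_3=g(x_1,x_2)$, let

$$K=D_1D_2\log|D_1g/D_2g|.$$

Up to normalization, this is the Blaschke curvature.

**Theorem 3.** *Let $Z\subset\mathbb R^3$ be regular at every point. There is a dense, relatively open set $Z_0\subset Z$ such that at each $p\in Z_0$ exactly one of the following holds.*

*(a) Near $p$ the law is of Type I or II. It has a faithful $C^1$ representation, and $R^*(r)=0$ for small $r$.*

*(b) $R^*(r)=\Theta(r^\nu)$ for some $\nu\in\{3,5,7\}$, and a $C^\infty$ representation attains this order. Every monotone representation is blind.*

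*Every point with $K\ne0$ satisfies (b) with $\nu=3$.*

The proof uses three lemmas. For even $m\ge2$, say that a defining function $F$ has *order $m$* if $D_i^jF=0$ on $Z$ for every $i$ and every even $j<m$. Every defining function has order $2$. For $F$ of order $m$, put

$$c_i=\frac{D_i^mF}{m!\,(D_iF)^{m-1}},\qquad \Omega=\sum_ic_i\,dx_i,$$

and let $\theta$ be the restriction of the form $\Omega$ to $Z$. The first lemma shows that a calculation with one smooth $F$ constrains all representations.

**Lemma 1.** *If $F$ has order $m$ and $d\theta(p)\ne0$, then (b) holds at $p$ with $\nu=m+1$.*

**Proof:** Let $w$ be smooth. Replace $F$ by $e^wF$ if $m=2$, and by $F+wF^{m-1}$ if $m\ge4$. Expansion along coordinate lines shows that the new function has order $m$, and that on $Z$

$$c_i\ \text{ is replaced by }\ c_i+D_iw. \tag{4.1}$$

This does not change $d\theta$. Taking $w$ affine, we arrange that $\Omega(p)=0$. We also normalize so that $p=0$ and $D_iF(0)=1$.

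*Upper bound.* For $q\in Z$ and $\gamma=D_iF(q)$, Taylor's formula gives

$$F(q+ye_i)+F(q-ye_i)=2c_i(q)\gamma^{m-1}y^m+O(y^{m+2}). \tag{4.2}$$

This is $O(r^{m+1})$ when $|q|,|y|=O(r)$. Since $D_iF\ge1/2$ near $0$, it follows that $R(F,r)=O(r^{m+1})$.

*One step.* Use the coordinates $\xi=(x_1-x_3,x_2-x_3)$ and $\tau=F(x)$. Call $\tau$ the *level*, and regard $\theta$ as a form in the $\xi$-plane. Define

$$\rho_i(q+ye_i)=q-y(1+y^m)e_i.$$

For $y\ne0$ this is a move with gain $|y|^{m+1}$. For $x=q+ye_i$, multiply (4.2) by $-\operatorname{sgn}y$ and use $F(x)=\gamma y+O(y^2)$. This yields

$$|F(\rho_ix)|-|F(x)|=|F(x)|^{m-1}\,\Omega_x(\rho_ix-x)+O(|y|^{m+1}).$$

A *step* takes a point $x$ of level $\tau>0$ to $x'=\rho_i\rho_jx$, where $i\ne j$. We have

$$x'-x=2\tau(e_i-e_j)+O(\tau|x|),\qquad \tau'-\tau=\tau^{m-1}\big(\Omega_x(x'-x)+O(\tau^2)\big).$$

In particular $\tau'-\tau=O(\tau^m)$, so $\Omega_x(x'-x)=\theta_\xi(\xi'-\xi)+O(\tau^2)$. Let $H$ be an antiderivative of $\tau^{1-m}$ on $\tau>0$. Then

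$$H(\tau')-H(\tau)=\theta_\xi(\xi'-\xi)+O(\tau^2). \tag{4.3}$$

*Following a path.* Let $r$ be small, and let $x$ have level $\tau_0\in(0,r]$. Let $\Gamma$ be a piecewise smooth path of length at most $10r$ in $\{|\xi|\le4r\}$, starting at $\xi(x)$. We claim that some sequence of steps from $x$ stays in $B_{Cr}$, has levels in $[\tau_0/2,2\tau_0]$, and ends at a point $(\xi',\tau')$ with

$$|\xi'-\Gamma_{\rm end}|\le C\tau_0,\qquad \Big|H(\tau')-H(\tau_0)-\int_\Gamma\theta\Big|\le Cr\tau_0. \tag{4.4}$$

Here $C$ depends only on $F$.

The $\xi$-images of the six vectors $e_i-e_j$ positively span the plane. So there are constants $c,C_1>0$ with the following properties, near $0$ and at levels in $[\tau_0/2,2\tau_0]$. Every step changes $\xi$ by at most $C_1\tau_0$. For any target at distance at least $C_1\tau_0$, some step reduces that distance by at least $c\tau_0$.

Mark points $\Gamma_0,\dots,\Gamma_N$ along $\Gamma$, including its ends, at most $c\tau_0$ apart in arc length and with $N=O(r/\tau_0)$. At stage $l$, take the step that ends nearest to $\Gamma_l$. By induction $|\xi_l-\Gamma_l|\le2C_1\tau_0$, as long as the levels stay in range.

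All these points are within $O(r)$ of the origin, so $\Omega=O(r)$ there. Each step therefore changes the level by $O(r\tau_0^2)$, and the total change is $O(r^2\tau_0)$. Thus the levels do stay in range.

Summing (4.3) gives the integral of $\theta$ along the polygon $\xi_0,\dots,\xi_N$, with error $O(N\tau_0^2)=O(r\tau_0)$. The straight-line homotopy between this polygon and $\Gamma$ has area $O(r\tau_0)$. Their endpoints are $O(\tau_0)$ apart, and $\theta=O(r)$. Stokes' theorem now gives (4.4).

*Connecting two points.* Let $U=\{|\xi|\le r,\ 0<\tau\le\eta r\}$, where $\eta>0$ is a small constant. Take $x,x^*\in U$, with levels $\tau,\tau^*$. Since $d\theta(0)\ne0$, a circle of radius $r$ through $\xi^*=\xi(x^*)$ can be oriented so that

$$\oint\theta\le-2c_0r^2,$$

where $c_0>0$ is independent of $r$. A *round* follows, as in (4.4), the segment from the current $\xi$ to $\xi^*$ and then this circle. A round that ends at level $\tau'$ ends within $2C\tau'$ of $\xi^*$.

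Start from $x$. The first round ends at level at most $2\eta r$. In a later round starting at such a level, the segment and the error in (4.4) contribute $O(\eta r^2)$. Fix $\eta$ small enough that each later round lowers $H$ by at least $c_0r^2$. The levels at the ends of the rounds then decrease to zero.

Stop at the first round that ends at a point $x'$ of level at most $\tau^*/M$, where $M$ is a large constant. We have $|\xi(x')-\xi^*|\le2C\tau^*/M$ and $\partial x_i/\partial\tau=1/3+O(r)$. So every coordinate of $x^*-x'$ is at least $\tau^*/4$. Since $F(x')>0$ and $F$ increases in each coordinate, raising the coordinates one at a time takes $x'$ to $x^*$ by three moves, each of gain at least $\tau^*/4$.

Every step had level at least $\frac12\min(\tau,\tau^*/M)$. We have thus joined $x$ to $x^*$ by a chain in a ball of radius $O(r)$, with all gains at least a constant times $\min(\tau,\tau^*)^{m+1}$.

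Taking $x=x^*$ at level $\eta r$ gives a closed chain, which proves the lower bound. If $L$ is monotone, the chains give $|L(x)|\le|L(x^*)|$ for all $x,x^*\in U$, so $|L|$ is constant on $U$. By (2.1) with $y'=-y$, it has the same value at nearby points of negative level. $\square$

We next compute $d\theta$ for separable laws. For functions $z_i(u_i)$, let $\Delta[z]$ be the determinant with rows $(1,a_i,z_i)$, $i=1,2,3$. Let $V=\Delta[a^2]$ be the Vandermonde determinant, and recall that $\Delta[a^3]=(a_1+a_2+a_3)V$. Since $\sum du_i=0$ on $Z$, we have there

$$d\Big(\Psi^j\sum_iz_i\,du_i\Big)=j\,\Psi^j\Delta[z]\,du_1\wedge du_2. \tag{4.5}$$

**Lemma 2.** *Let $Z\subset\mathbb R^3$ be separable.*

*(i) The function $G$ has order $4$, with $d\theta=-\frac1{24}\Psi\,\Delta[b]\,du_1\wedge du_2$.*

*(ii) If $b_i=\Lambda a_i+\mu$ for constants $\Lambda,\mu$ common to all $i$, then some defining function has order $6$, with*

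$$d\theta=\frac{\mu}{90}\Psi^2\,\Delta[7a^2+2a']\,du_1\wedge du_2 .$$

*(iii) If all $a_i'$ equal a constant $k\ne0$ and $\sum a_i=0$ on $Z$, then some defining function has order $6$, with $d\theta\neq0$ on a dense set.*

**Proof:** By (2.5), $G$ has order $4$, and on $Z$

$$c_i\,dx_i=\frac{DQ}{12\gamma^2}\,dx_i=-\frac{\Psi b_i}{24}\,du_i .$$

Together with (4.5), this proves (i).

Suppose that a smooth function $W$ satisfies

$$(\partial+a)W=b\quad\text{on } Z,\text{ for each coordinate}. \tag{4.6}$$

Put $w=\Psi W/24$. Then $DQ=-12\gamma^2Dw$ on $Z$, and by (4.1) the function $F=G+wG^3$ has order $6$. Along a coordinate line,

$$G^3=\gamma^3\big(y^3+\tfrac12Qy^5+\tfrac14DQ\,y^6+O(y^7)\big).$$

The coefficient of $y^6$ in $F$ is therefore

$$\gamma\Big(\frac{D^3Q}{180}-\frac{Q\,DQ}{30}\Big)+\frac{\gamma^3D^3w}{6}-3\gamma^5w\,Dw .$$

Dividing by $\gamma^5$ and using (2.3) and (2.4), we obtain

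$$\theta=\frac{\Psi^2}{720}\sum_iT_i\,du_i-3w\,dw,$$

$$T=5(\partial+3a)(\partial+2a)(\partial+a)W-2(\partial+4a)(\partial+3a)b-3(2a'+a^2)b. \tag{4.7}$$

The term $3w\,dw$ is exact.

For (ii), take $W=\Lambda+\mu t$, so that $(\partial+a)W=b+\mu at$. At $t=0$, formula (4.7) becomes

$$T=3b''+11ab'+(3a^2-2a')b+\mu(10a'+25a^2)=3\Lambda b+4\mu(7a^2+2a').$$

Since $\Delta[b]=0$, (4.5) proves (ii).

For (iii), we have $b_i=a_i^3+3ka_i$. Take

$$W=\tfrac12\sum_ja_j^2+2k+t\,a_1a_2a_3 .$$

This satisfies (4.6), because $a_i^3=\frac12a_i\sum_ja_j^2+a_1a_2a_3$ when $\sum a_j=0$. Give $a_i$, $k$ and $t$ the weights $1$, $2$ and $-1$. Then $W$ has weight $2$, and each $\partial$ raises the weight by one. By (4.7),

$$d\theta=\Psi^2J(a_1,a_2,a_3,k)\,du_1\wedge du_2$$

for a polynomial $J$ that is homogeneous of weight $6$.

The part of $J$ of degree $6$ in the $a_i$ is obtained by setting $k=0$. On the plane $\sum a_i=0$, the calculation then becomes that of (ii), with constant $a_i$ and $\mu=a_1a_2a_3$. That part thus equals $\frac7{90}a_1a_2a_3V$ on the plane, so $J$ restricts to a nonzero polynomial there. Since $a_1,a_2$ are coordinates on $Z$, (iii) follows. $\square$

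The last lemma is a form of the classical Graf–Sauer theorem, or converse of Abel's theorem for cubics [8]. We prove the version that we need.

**Lemma 3.** *Let $a_i(u_i)$ and $z_i(u_i)$ be smooth. Suppose that, on a nonempty open subset of the plane $\sum u_i=0$, the $a_i$ are pairwise distinct and $\Delta[z]=0$. Then on a smaller nonempty open subset one of the following holds.*

*(i) $z_i=\Lambda a_i+\mu$ for constants $\Lambda,\mu$ common to all $i$.*

*(ii) There is a polynomial $f(a,z)$ of degree three such that $f=0$, $a_i'=f_z$ and $z_i'=-f_a$ along each arc $(a_i,z_i)$. Every polynomial of degree at most three that vanishes on the three arcs is a constant multiple of $f$.*

**Proof:** The three points $(a_i,z_i)$ lie on a line $z=\Lambda a+\mu$ that depends smoothly on $u$. Shrink the set so that the map $u\mapsto(\Lambda,\mu)$ has constant rank. Rank zero gives (i).

If the rank were one, at least two of the $u_i$ would vary along a level curve. The corresponding two arcs would lie locally on one fixed line. They determine $(\Lambda,\mu)$ nearby, so the rank would be zero.

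In rank two, use $\Lambda,\mu$ as coordinates. Differentiation gives $(z_i'-\Lambda a_i')\,du_i=a_i\,d\Lambda+d\mu$. Hence

$$\ell_i:=\partial_\mu u_i=\frac1{z_i'-\Lambda a_i'}\ne0,\qquad \partial_\Lambda u_i=a_i\ell_i .$$

Since $\sum u_i=0$, we have $\sum\ell_i=\sum a_i\ell_i=0$. The rational function $\sum\ell_i/(s-a_i)$ thus has three simple poles and is $O(s^{-3})$ at infinity. So

$$P(s;\Lambda,\mu):=-\Big(\sum_i\frac{\ell_i}{s-a_i}\Big)^{-1}=\sum_{j=0}^3P_js^j$$

is a cubic in $s$ with roots $a_i$. Direct differentiation gives

$$(\partial_\Lambda-s\partial_\mu)\frac{\ell_i}{s-a_i}=-\partial_\mu\ell_i,$$

and these terms sum to zero. Hence $(\partial_\Lambda-s\partial_\mu)P=0$. It follows that $\partial_\mu P_3=0$ and $\partial_\mu P_{j-1}=\partial_\Lambda P_j$, so $P_j$ is a polynomial of degree at most $3-j$ in $\mu$.

Fix $\Lambda$, and put $f(a,z)=P(a;\Lambda,z-\Lambda a)$. This polynomial has degree three. As $\mu$ varies, each $u_i$ covers an interval, and at $s=a_i$ we have

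$$f_a+\Lambda f_z=\partial_sP=-1/\ell_i=\Lambda a_i'-z_i',\qquad f_z=\partial_\mu P=a_i'.$$

This gives the differential equations in (ii).

Finally, let $E$ have degree at most three and vanish on the arcs. Then $E(s,\Lambda s+\mu)$ has the roots $a_i$, so it is a multiple of $P$. Both coefficients of $s^3$ are independent of $\mu$. Hence $E$ is a constant multiple of $f$. $\square$

**Proof of Theorem 3:** Call a point *obstructed* if some defining function near it has order $m\in\{2,4,6\}$ and $d\theta\ne0$ there. Let $Z_0$ consist of the obstructed points and the points near which the law is of Type I or II. This set is open. The two kinds of points satisfy (b) and (a), respectively, and these conclusions exclude each other.

For $F=x_3-g(x_1,x_2)$ and $m=2$, we have

$$\theta=\tfrac12\big(D_1\log|D_1g|\,dx_1+D_2\log|D_2g|\,dx_2\big),\qquad d\theta=-\tfrac12K\,dx_1\wedge dx_2 .$$

With Lemma 1, this proves the assertion about $K$.

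For density, take a nonempty open subset of $Z$ without obstructed points. We show that it contains a piece of Type I or II, shrinking it whenever necessary.

Since $K=0$, we can write $D_1g/D_2g=\varphi_1'(x_1)/\varphi_2'(x_2)$. Then $g$ is a function of $\varphi_1+\varphi_2$, so the law is separable. By Lemma 2(i), $\Delta[b]=0$.

Suppose that two of the $a_i$, say $a_1$ and $a_2$, agree on an open set. Since $u_1,u_2$ are independent, both equal a constant $\alpha$. If $\alpha=0$, then $u_1,u_2$ are affine in $x_1,x_2$, and the law is of Type II with $P=u_1+u_2$. If $\alpha\neq0$, then $e^{-\alpha u_i}$ is affine in $x_i$ for $i=1,2$, and we take $P=e^{-\alpha u_1}e^{-\alpha u_2}$.

We may therefore assume that the $a_i$ are pairwise distinct, and apply Lemma 3 with $z=b$.

*The cubic case.* Along the arcs, $a''=f_{az}f_z-f_{zz}f_a$. By the definition of $b$ and Lemma 3(ii), there is a constant $\lambda$ such that

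$$f_{az}f_z-f_{zz}f_a+3af_z+a^3-z=\lambda f .$$

Write $f=cz^3+Az^2+Bz+C$, where $A,B,C$ are polynomials in $a$ of degrees at most $1,2,3$. With primes on these polynomials denoting $d/da$, comparison of coefficients gives

$$\begin{aligned}
0&=\lambda c,\\
2AA'-3cB'+9ca&=\lambda A,\\
2A'B-6cC'+6aA-1&=\lambda B,\\
BB'-2AC'+3aB+a^3&=\lambda C.
\end{aligned}$$

If $c\ne0$, then $\lambda=0$ and $B=A^2/(3c)+3a^2/2+B_0$ for a constant $B_0$. Eliminating $C'$ from the last two equations gives $10a^3+6B_0a+A/(3c)=0$, which is impossible.

If $c=0$ and $A\not\equiv0$, then $\lambda=2A'$. The third equation gives $6aA=1$, which is also impossible.

So $c=0$ and $A=0$, and the third equation makes $B$ a nonzero constant $k$. Thus all $a_i'$ equal $k$, and $0=\Delta[b]=V\sum a_i$. Lemma 2(iii) now supplies obstructed points, a contradiction.

*The linear case.* We have $b_i=\Lambda a_i+\mu$. Suppose that $\mu\ne0$. By Lemma 2(ii), $\Delta[7a^2+2a']=0$. The $a_i$ cannot all be constant, since this determinant would then be $7V\ne0$. Shrink the set so that one of them, denoted $a$, has $a'\ne0$, and apply Lemma 3 with $z_i=7a_i^2+2a_i'$.

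In its first alternative, $2a'+7a^2$ is affine in $a$. In its second, the quadratic $7a^2+2f_z-z$ vanishes on the arcs, so it is identically zero. Then $f=z^2/4-7a^2z/2+C(a)$ with $\deg C\le3$, and $f=0$ gives $(a')^2=49a^4/4-C(a)$.

In both alternatives, $(a')^2=S(a)$ for a polynomial $S$ with leading term $49a^4/4$. Hence $a''=S'(a)/2$. The equation $b=\Lambda a+\mu$ then implies the polynomial identity

$$9a^2S(a)=\big(\Lambda a+\mu-a^3-S'(a)/2\big)^2 .$$

Its leading coefficients are $441/4$ and $2601/4$, a contradiction.

Therefore $\mu=0$. Let $s''=\Lambda s/4$ with $s(0)=0$ and $s'(0)=1$, and put $F=s(t)\Psi^{-1/2}$. By (2.4),

$$D^2F=\big(Q+\tfrac14\Lambda\psi^2\big)F,\qquad D\big(Q+\tfrac14\Lambda\psi^2\big)=\tfrac12\psi^3(\Lambda a-b)=0 .$$

The factor $Q+\frac14\Lambda\psi^2$ depends only on $x_i$, so it is constant, and the law is of Type I. $\square$

## 5 Gas Laws and Power Laws

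**Example 2:** Newton's second law, the ideal gas law for a fixed amount of gas, and the methane hydrate law of [10] are each the zero set of a function that is affine in every parameter separately. They are therefore of Type I at their regular points. Type I also contains $x_1=x_2e^{x_3}$, with $F=x_1e^{-x_3/2}-x_2e^{x_3/2}$. Thus the two smooth laws used as illustrations in [10] both lie in an exceptional family. $\square$

**Example 3:** In suitable units, the van der Waals law gives the pressure as

$$g(v,T)=\frac T{v-1}-\frac1{v^2},\qquad v>1 .$$

Put $h(v)=2(v-1)^2/v^3$. The law is regular where $T\ne h(v)$, and there

$$K=\frac{h'(v)}{(T-h(v))^2},\qquad h'(v)=\frac{2(v-1)(3-v)}{v^4}.$$

At every regular point with $v\ne3$, we have $R^*(r)=\Theta(r^3)$, and every monotone representation is blind. $\square$

For power laws, faithfulness can be decided at every point and for any number of parameters.

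**Corollary 1.** *Consider the law $\prod_{i=1}^nx_i^{\beta_i}=c$, with $c>0$, positive parameters and nonzero exponents. At any point it has a faithful representation if and only if the exponents take at most two distinct values. Otherwise $R^*(r)\ge c'r^7$ for some $c'>0$ and all small $r$.*

*If $n=3$ and the exponents are distinct, then every monotone representation is blind, and*

$$R^*(r)=\begin{cases}\Theta(r^5),&\sum_i1/\beta_i\ne0,\\ \Theta(r^7),&\sum_i1/\beta_i=0.\end{cases}$$

**Proof:** If all exponents equal $\beta$, then $\prod x_i-c^{1/\beta}$ is faithful. If there are two values, let $P_1$ and $P_2$ be the products of the parameters in the two groups. The law is a regular curve in $(P_1,P_2)$. Composing its representation from Theorem 2 with $(P_1,P_2)$ gives a faithful representation.

Now let $n=3$, with distinct exponents. Taking logarithms shows that the law is separable, with constant $a_i=-1/\beta_i$. Hence $\Delta[b]=V\sum a_i$, where $V\ne0$. If $\sum a_i\ne0$, Lemmas 1 and 2(i) give $\nu=5$. If $\sum a_i=0$, Lemma 2(ii) applies with $\mu=a_1a_2a_3\ne0$ and $\Delta[7a^2]=7V\neq0$, and Lemma 1 gives $\nu=7$.

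For larger $n$, choose three distinct exponents and hold the other parameters fixed at $p$. Restricting $L$ to this slice cannot increase its regret. $\square$

**Example 4:** The kinetic energy law $x_1=\frac12x_2x_3^2$ has exponents $(1,-1,-2)$, so its optimal regret is $\Theta(r^5)$ at every positive point. Any way of writing it that satisfies (2.1) assigns the same violation to all nearby readings that break the law. The law $x_1^6x_2^3=x_3^2$ has optimal regret $\Theta(r^7)$. $\square$

## 6 Conclusions

We determined how closely least violation can track accuracy when two sensors compete for one parameter near an operating point and the other parameters are exact. At a corner of a two-parameter law with finite nonzero slopes, no representation improves on the trivial order of regret. For regular three-parameter laws, on a dense open set of points, correct ranking is confined to two families. Elsewhere on that set the optimal regret has exponent $3$, $5$ or $7$, and non-smooth representations gain at most a constant factor.

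The lower bounds pass to larger systems through their two- and three-parameter slices. They concern selection by least violation, and they do not restrict every possible use of the law. The upper bounds do not address simultaneous errors in several parameters, which can cancel. A full classification for four or more parameters, and the rates at points outside $Z_0$, remain open.
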